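\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\Va{\bar{V}}
\def\ba{\bar{a}}
\def\sE{\mathsf{E}}
\def\sP{\mathsf{P}}
\def\one{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{Fiscal stimulus with a loan budget and rising borrowing costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Emergency lending programs have budgets, and their terms may harden as a firm draws more. Ernst, Imerman, Shepp and Zhou solved the dividend problem of a firm with Brownian cash flow that can borrow from the government indefinitely, at a bounded rate and at a constant unit price of at most one. We solve it when the price is any positive nondecreasing function of the amount already borrowed, an infinite price representing an exhausted budget. The optimal policy is unique up to bankruptcy. It pays dividends at one moving boundary and borrows at full rate below another. Both boundaries are continuous, and they are monotone after a possibly empty phase of subsidized borrowing. When the price jumps to a prohibitive level, we find the exact rate at which the borrowing boundary vanishes. For constant prices we give an explicit solution in the case left open by those authors, a price above one, and we prove their conjecture that a higher loan rate lowers the discounted probability of bankruptcy.
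\end{abstract}

\begin{keyword}
Dividend problem \sep Radner--Shepp model \sep government loans \sep finite-fuel control \sep free-boundary problem.
\MSC[2020] Primary: 93E20, 60J60 \sep Secondary: 35R35
\end{keyword}
\end{frontmatter}

\section{Introduction}

A government that lends to firms in a crisis must decide how fast they may draw, how much they may draw in total, and what they will pay. \citet{eisz} studied the first of these decisions by adding a loan of bounded rate to the model of \citet{rs}. Their main theorem says that, if each unit borrowed costs one unit, the firm should always borrow at full rate and should pay dividends at a constant barrier. They extended this to constant prices below one and left prices above one open. In this paper the price may rise with the amount borrowed, and the program may run out of money.

Let $W$ be a Wiener process on a filtered probability space satisfying the usual conditions. The firm has cash $x\ge0$, profit rate $\mu>0$ and volatility $\sigma>0$, and the interest rate is $r>0$. The firm has already borrowed an amount $z\ge0$, and it may borrow at any rate up to $c=\mu^*-\mu>0$. If $Z_+$ denotes total dividends and $Z_-$ total loans, its cash reserve is
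\begin{equation*}
X(t)=x+\mu t+\sigma W(t)+Z_-(t)-z-Z_+(t),\qquad X(0-)=x,
\end{equation*}
and it is bankrupt at $\tau_0=\inf\{t\ge0: X(t)\le0\}$. A policy is admissible if it satisfies the following conditions.
\begin{enumerate}
\item[(A1)] $Z_+$ is adapted, nondecreasing and c\`adl\`ag, with $Z_+(0-)=0$.
\item[(A2)] $Z_+(t)-Z_+(t-)\le X(t-)$ for $0\le t\le\tau_0$.
\item[(A3)] $Z_-(t)=z+\int_0^tu(s)\,ds$, where $u$ is progressively measurable and takes values in $[0,c]$.
\end{enumerate}
The terms of the program are given by a \emph{price schedule}, by which we mean any nondecreasing, right-continuous function $\beta:[0,\infty)\to(0,\infty]$. A firm that has borrowed $z$ pays $\beta(z)$ for the next unit. With the convention $\infty\cdot0=0$, the net value of a policy is
\begin{equation*}
J=\sE\left[\int_{[0,\tau_0]}e^{-rt}\,dZ_+(t)-\int_0^{\tau_0}e^{-rt}\beta(Z_-(t))\,u(t)\,dt\right].
\end{equation*}
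The value function $V(x,z)$ is the supremum of $J$ over admissible policies. The main theorem of \citet{eisz} concerns $\beta\equiv1$. A total budget $B$ is imposed by setting $\beta=\infty$ on $[B,\infty)$, and a program offered in tranches corresponds to a step function.

The firm now faces a new question: should it take a loan today, or keep the credit for a worse day? The state is two-dimensional, and the value function no longer solves an ordinary differential equation. We nevertheless determine the optimal policy for every price schedule, and we show that it is unique up to bankruptcy (Theorem~\ref{th:main}). The firm pays dividends at a barrier $a(z)$ and borrows at full rate when its cash is at most $b(z)\le a(z)$. There may be an initial phase in which the price is below one and the firm always borrows. After that phase, $a$ is nondecreasing and $b$ is nonincreasing.

We then show that, after the initial phase, the two boundaries are strictly separated unless the price is one forever (Proposition~\ref{prop:gap}). At price one, the rule of always borrowing therefore fails under every finite budget, however large. If the price jumps to a prohibitive level, we find the exact asymptotics of $b$ as the usable credit runs out (Theorem~\ref{th:asym}). For constant prices, we solve the open case $\beta>1$ explicitly (Proposition~\ref{prop:const}) and prove the conjecture of \citet[Section 5.1]{eisz} on the bankruptcy time (Theorem~\ref{th:life}).

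Section~\ref{sec:prelim} recalls the model without loans and discusses earlier work. Section~\ref{sec:value} states the main theorem, and Section~\ref{sec:bound} studies the two boundaries. Section~\ref{sec:disc} treats the lifetime of the firm and the limits of our results. The longer proofs are collected in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Radner--Shepp model}

Write
\begin{equation*}
\cG=\frac{\sigma^2}{2}\frac{\partial^2}{\partial x^2}+\mu\frac{\partial}{\partial x},\qquad \cL=\cG-r,\qquad \gamma_\pm=\frac{-\mu\pm\sqrt{\mu^2+2r\sigma^2}}{\sigma^2}.
\end{equation*}
Without loans, it is optimal to pay dividends at the barrier $\ba=2(\gamma_+-\gamma_-)^{-1}\log|\gamma_-/\gamma_+|$ \citep{js,rs,at}. The value function is
\begin{equation*}
\Va(x)=\frac{e^{\gamma_+x}-e^{\gamma_-x}}{\gamma_+e^{\gamma_+\ba}-\gamma_-e^{\gamma_-\ba}}\quad(0\le x\le\ba),\qquad \Va(x)=\frac{\mu}{r}+x-\ba\quad(x\ge\ba).
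\end{equation*}
It is of class $C^2$ and satisfies $\cG\Va=\min\{r\Va,\mu\}$. On $[0,\ba]$ its derivative decreases strictly to $1$ from the initial value
\begin{equation*}
\beta^*=\Va'(0)>1.
\end{equation*}
Prices of $\beta^*$ or more will turn out to be prohibitive. We therefore call
\begin{equation*}
z_1=\inf\{z\ge0:\beta(z)\ge\beta^*\}\in[0,\infty]
\end{equation*}
the \emph{effective budget}. It does not depend on $c$.

\subsection{Literature review}

\citet{lz} allowed instantaneous, unlimited capital injections at a constant price. They found that the firm either never injects or always does so at zero, and $\beta^*$ is the critical price in their dichotomy. \citet{rrs} obtained such a dichotomy when the dividend rate is bounded; see \citet{gmrr} for general diffusions. Absolutely continuous injections appear in \citet{cpy}, who proved that multi-threshold policies are optimal for spectrally positive L\'evy processes when dividends are also absolutely continuous. The policy in our Proposition~\ref{prop:const} is the analogue of theirs for singular dividends. In all of these papers the cash reserve is the only state variable.

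\citet{jmp} constrained the expected present value of injections, whereas a budget restricts every path. \citet{fs} and \citet{xxz} let the price of instantaneous injections depend on calendar time, with solvency compulsory. The latter paper also obtains two moving boundaries, under a regularity condition that it verifies for a class of data. In our problem the second state variable is itself controlled, and bankruptcy cannot be prevented.

Control with a bounded velocity and control with finite fuel both appear in \citet{bsw}. \citet{rm} combined the two restrictions in exit-time problems, characterized the value as a viscosity solution, and computed switching curves numerically. We know of no earlier solution of the dividend problem with loans limited in both rate and total amount.

Several of our tools are borrowed. We discretize the variable $z$ by Rothe's method of lines, in a form close to the randomization of \citet{carr}. The discrete model describes financing offers that arrive at Poisson times, as in \citet{hmm}. The verification step follows the usual pattern, used also by \citet{eisz}, and their identity $V=\mu/r$ at the barrier suggested equation~\eqref{eq:key} below.

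\section{Calculation of the value function $V(x,z)$}\label{sec:value}

Since $\beta$ may jump, we do not ask for continuous differentiability in $z$. Call a Lipschitz function $f$ on $[0,\infty)^2$ \emph{regular} if the following hold on $\{x>0\}$. First, $f_x$ and $f_{xx}$ exist and are bounded and jointly continuous. Second, there is a bounded Borel function $f_z$ such that $f(x,z')-f(x,z)=\int_z^{z'}f_z(x,y)\,dy$ and, for each $\varepsilon>0$, the function $f_z(\cdot,z)$ is Lipschitz on $[\varepsilon,\infty)$ uniformly in $z$.

\begin{theorem}\label{th:main}
Let $\beta$ be any price schedule. There are continuous functions $a>0$ and $0\le b\le a$ on $[0,\infty)$, and a level $z_0\in[0,z_1]$, with the following properties.
\begin{enumerate}
\item[(i)] $V$ is regular and concave in $x$, and it solves the free-boundary problem
\begin{equation}\label{eq:fbp}
\left\{\begin{array}{ll}
\cL V+c\,(V_x+V_z-\beta(z))=0,\quad & 0<x<b(z),\\
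\cL V=0, & b(z)<x<a(z),\\
V_x=1,\quad V_{xx}=0, & x\ge a(z),\\
V(0,z)=0. &
\end{array}\right.
\end{equation}
Moreover, $\max\{\cL V+c\,(V_x+V_z-\beta)^+,\,1-V_x\}=0$ for $x>0$.
\item[(ii)] On $[0,z_0)$ we have $b=a$ and $\beta<1$; in particular, $z_0=0$ if $\beta\ge1$. On $[z_0,\infty)$, $b$ is nonincreasing, while $a$ is nondecreasing and $1$-Lipschitz. Finally, $b(z)>0$ if and only if $z<z_1$.
\item[(iii)] For all $x>0$ and $z\ge0$, the equations
\begin{equation}\label{eq:feed}
\begin{aligned}
Z_+(t)&=\sup_{0\le s\le t}\big(x+\mu s+\sigma W(s)+Z_-(s)-z-a(Z_-(s))\big)^+,\\
Z_-(t)&=z+c\int_0^t\one\{X(s)\le b(Z_-(s))\}\,ds
\end{aligned}
\end{equation}
have a unique adapted solution. This policy is optimal, and every optimal policy agrees with it on $[0,\tau_0]$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
See Sections~\ref{sec:discrete}--\ref{sec:verify}.
\end{proof}

The proof centers on the net gain from borrowing one more unit, and on the resulting rate of gain,
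\begin{equation*}
\omega=V_x+V_z-(\beta\wedge\beta^*),\qquad h=c\,\omega^+.
\end{equation*}
We replace \eqref{eq:fbp} by the single equation
\begin{equation}\label{eq:key}
\cG V=\min\{rV-h,\ \mu\},\qquad x>0,
\end{equation}
in which neither boundary appears. Because the minimum is concave, a comparison argument shows that $\omega$ is nonincreasing in $z$. Monotonicity in $x$ follows from this, and with it the threshold form of the policy. The next result records what else the construction gives.

\begin{proposition}\label{prop:rep}
The solution in Theorem~\ref{th:main} also has the following properties.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:key} holds, $h$ is continuous on $\{x>0\}$, and $\omega$ is convex in $x$ and nonincreasing in each variable. We have $V_x>1$ exactly when $x<a(z)$. With $\sup\emptyset=0$,
\[
b(z)=\sup\{x\in(0,a(z)]:h(x,z)>0\},\qquad z_0=\inf\{z:h(a(z),z)=0\}.
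\]
\item[(ii)] For $z\ge z_0$, the number $\eta(z)=\ba-a(z)$ is nonnegative, and it is zero for $z\ge z_1$. The function $U(x,z)=\Va(x+\eta(z))-V(x,z)$ vanishes for $x\ge b(z)$, and for $0\le x\le b(z)$,
\begin{equation}\label{eq:green}
U(x,z)=\int_x^{b(z)}G(y-x)h(y,z)\,dy,\quad G(y)=\frac{2(e^{-\gamma_-y}-e^{-\gamma_+y})}{\sigma^2(\gamma_+-\gamma_-)}\ge\frac{2y}{\sigma^2}.
\end{equation}
\item[(iii)] For $z_0\le z<z_1$, let
\[
q(x,z)=\beta(z)\left(\frac{\Va'(x+\eta(z))}{\Va'(b(z)+\eta(z))}-1\right).
\]
For almost every such $z$, we have $\omega(\cdot,z)=q(\cdot,z)$ on $[b(z),\infty)$ and
\begin{equation}\label{eq:ode}
a'(z)=1-\frac{\beta(z)}{\Va'(b(z)+\eta(z))}.
\end{equation}
\item[(iv)] Let $x>0$, $z_0\le z<z_1$ and $\theta=(z_1-z)/c$. If $\tau$ is the first zero of $X^*(t)=x+\mu^*t+\sigma W(t)$, then
\begin{equation}\label{eq:rep}
U(x,z)=\sE\big[e^{-r\tau}\Va(\eta(z+c\tau));\tau<\theta\big]-c\,\sE\int_0^{\tau\wedge\theta}e^{-rt}q^+(X^*(t),z+ct)\,dt.
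\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec:rest}.
\end{proof}

By part (ii), a firm above the borrowing threshold values its remaining credit exactly as it would value $\eta(z)$ in cash. Setting $x=b(z)$ in \eqref{eq:rep} makes the left side zero. This gives an integral equation that the two boundaries satisfy along with \eqref{eq:ode}.

Suppose now that $\beta$ is constant. Then $V$ does not depend on $z$, so $h=c(V'-\beta)^+$, and $a$ and $b$ are constants. If $\beta\ge\beta^*$, then $V=\Va$. If $\beta<1$, then $h(a)>0$ and $z_0=\infty$, which recovers the extension in \citet[Section 6.3]{eisz}. The remaining prices are covered next.

\begin{proposition}\label{prop:const}
Let the price be a constant $\beta\in[1,\beta^*)$, and let $\ell\in(0,\ba]$ solve $\Va'(\ell)=\beta$. Let $\gamma^*_\pm$ be defined as $\gamma_\pm$ with $\mu^*$ in place of $\mu$, and put $M=\Va(\ell)+\beta c/r$ and
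\begin{equation*}
\psi(y)=\frac{(\beta-\gamma_-^*M)e^{\gamma_+^*y}-(\beta-\gamma_+^*M)e^{\gamma_-^*y}}{\gamma_+^*-\gamma_-^*}-\frac{\beta c}{r}.
\end{equation*}
Then $b$ is the unique root of $\psi(-b)=0$, and $a=b+\ba-\ell$. Further, $V(x)=\psi(x-b)$ for $x\le b$, and $V(x)=\Va(x-b+\ell)$ for $x\ge b$.
\end{proposition}

\begin{proof}
Here $z_0=0$ and $a'=0$. Since $b+\eta\le\ba$, equation \eqref{eq:ode} gives $b+\eta=\ell$. This yields the formulas for $a$ and for $V$ on $[b,\infty)$. On $(0,b)$, both $V$ and $\psi(\cdot-b)$ solve $\cL f+c(f'-\beta)=0$ with $f(b)=\Va(\ell)$ and $f'(b)=\beta$, so they coincide. In particular $\psi(-b)=0$. Finally, $M\le\beta\mu^*/r$ and $\gamma_+^*\mu^*<r$ imply $\beta>\gamma_+^*M$. Hence $\psi$ is strictly increasing and has only one zero.
\end{proof}

For $\beta=1$ we obtain $\ell=\ba$ and $b=a$, which is the main theorem of \citet{eisz}. For $1<\beta<\beta^*$, the firm neither borrows nor pays on an interval whose length $\ba-\ell$ does not depend on the loan rate.

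The strict benefit of a higher loan rate, proved for $\beta\equiv1$ in \citet[Theorem 2(i)]{eisz}, persists as long as some usable credit remains.

\begin{theorem}\label{th:strict}
Let $\beta$ be any price schedule, $x>0$ and $z<z_1$. Then $V(x,z)$ is strictly increasing in $\mu^*\in[\mu,\infty)$, where $V=\Va$ for $\mu^*=\mu$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:rest}.
\end{proof}

\section{Choice of the payout barrier and the borrowing threshold}\label{sec:bound}

We first show that, once the initial phase is over, it is exceptional for a firm to borrow at every cash level.

\begin{proposition}\label{prop:gap}
Unless $\beta=1$ throughout $[z_0,\infty)$, we have $b(z)<a(z)$ for every $z>z_0$.
\end{proposition}

\begin{proof}
Suppose $b(z)=a(z)$ for some $z>z_0$. By monotonicity, $a$ and $b$ equal the same constant on $[z_0,z]$. Then \eqref{eq:ode} gives $\beta=1$ on $[z_0,z)$, so $\beta\ge1$ on $[z_0,\infty)$. Also $U(0,\cdot)=\Va(\eta)$ is constant on $[z_0,z]$. Since $h$ is continuous and nonincreasing in its second variable, \eqref{eq:green} shows that $h$, and hence $V$, does not depend on that variable on $[z_0,z]$.

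Thus $V(\cdot,z_0)$ solves $\cL f+c(f'-1)=0$ on $(0,a)$, with $f(0)=0$, $f(a)=\mu/r$ and $f'=1$ on $[a,\infty)$. By the proof of Proposition~\ref{prop:const}, it is the value function for the constant price one. The optimal policy from $(x,z_0)$, with $0<x<a$, is therefore also optimal for price one, and it satisfies $\beta(Z_-)u=u$ almost everywhere before $\tau_0$. By the uniqueness in Theorem~\ref{th:main}(iii), it borrows at rate $c$ until $\tau_0$. Since $X^*$ can remain in $(0,a)$ for any length of time, $\sP(\tau_0>t)>0$ for all $t$. Hence $\beta(z_0+ct)=1$ for almost every $t$, and by monotonicity for every $t\ge0$.
\end{proof}

We next describe how the firm rations its last units of credit. The hypothesis below holds, for example, for a positive finite budget offered at a constant price below $\beta^*$.

\begin{theorem}\label{th:asym}
Suppose $0<z_1<\infty$ and $\beta(z_1-)<\beta^*$. With $\theta=(z_1-z)/c$,
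\begin{equation*}
b(z)\sim\sigma\sqrt{\theta\log(1/\theta)}\qquad\text{as }z\uparrow z_1.
\end{equation*}
\end{theorem}

\begin{proof}
Since $b(z_1)=0<a(z_1)$, continuity gives $z_0<z_1$. Below, $\theta$ is small, $b=b(z)$, and the $C_i$ are positive constants. Both $b$ and $\eta$ tend to zero at $z_1$, so the right side of \eqref{eq:ode} tends to $1-\beta(z_1-)/\beta^*>0$. Therefore
\begin{equation}\label{eq:eta}
C_1\theta\le\Va(\eta(z))\le C_2\theta.
\end{equation}
For almost every $z$, the convex function $\omega(\cdot,z)$ vanishes at $b$ and has right derivative $q_x(b,z)$ there. This derivative tends to $-2\mu\beta(z_1-)/\sigma^2<0$. Hence $h(x,z)\ge C_3(b-x)$ on $(0,b)$, first for almost every $z$ near $z_1$ and then, by continuity, for all such $z$. Combining \eqref{eq:green}, \eqref{eq:rep} and \eqref{eq:eta}, we get
\begin{equation*}
C_4(b-x)^3\le U(x,z)\le C_2\theta\,\sP(\tau<\theta)\le C_2\theta\,e^{-x^2/(2\sigma^2\theta)},\qquad 0<x<b.
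\end{equation*}
If $b>\sqrt\theta$, the choice $x=b-\sqrt\theta$ gives $(b-\sqrt\theta)^2\le\sigma^2\theta(\log(1/\theta)+C_5)$. This proves the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$ and put $x=b$ in \eqref{eq:rep}. Since $\Va'$ is Lipschitz and the threshold is nonincreasing, the function $q^+$ in that formula is at most $C_6b$. Using \eqref{eq:eta} again,
\begin{equation*}
0\ge e^{-r\theta}C_1\varepsilon\theta\,\sP(\tau\le(1-\varepsilon)\theta)-cC_6\theta b.
\end{equation*}
The probability is at least $\sP(W(1)\ge y)$, where $y=(b+\mu^*\theta)/(\sigma\sqrt{(1-\varepsilon)\theta})$. By the upper bound on $b$, it follows that $\sP(W(1)\ge y)\le\theta^{1/2+o(1)}$. Hence $y^2\ge(1+o(1))\log(1/\theta)$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

The same square-root-logarithm law governs the exercise boundary of the American put near expiry \citep{bbrs}. Here the time to expiry is replaced by the time needed to draw the remaining credit. To leading order, the profit rate, the interest rate and the price of that credit have no effect.

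\section{Discussion}\label{sec:disc}

\subsection{Analysis of the bankruptcy time}

On numerical evidence, \citet[Section 5.1]{eisz} conjectured that $\sE[e^{-r\tau_0}]$, computed under the optimal policy, decreases in $\mu^*$ when $\beta\equiv1$, $\mu>r$ and $0<x\le\ba$. We prove this for all $\mu>0$, all $x>0$ and every constant price below $\beta^*$. Write $g(x;c,\beta)=\sE[e^{-r\tau_0}]$, where $c=0$ refers to the Radner--Shepp policy.

\begin{theorem}\label{th:life}
Consider two distinct programs $(c,\beta)$ and $(\tilde c,\tilde\beta)$ with constant finite prices. Suppose $c>0$, $0\le\tilde c\le c$, $0<\beta\le\tilde\beta$ and $\beta<\beta^*$. Then $g(x;c,\beta)<g(x;\tilde c,\tilde\beta)$ for every $x>0$.
\end{theorem}

\begin{proof}
Let $p=V'$, and use tildes for the second program. By \eqref{eq:fbp}, $p\in C^1[0,\infty)$ and
\begin{equation}\label{eq:logp}
\frac{\sigma^2}{2}\,\frac{p'}{p}=-\mu+\frac{rV}{p}-c\Big(1-\frac{\beta}{p}\Big)^+\qquad\text{on }[0,a].
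\end{equation}
Differentiating \eqref{eq:fbp} shows that $p$ is piecewise $C^2$, with $\cL p+c\one\{x\le b\}p'=0$ on $(0,a)\setminus\{b\}$ and $p'=0$ on $[a,\infty)$. By It\^o's formula, $e^{-rt}p(X(t))$ stopped at $\tau_0$ is a bounded martingale. Hence $g(x;c,\beta)=p(x)/p(0)$, and likewise for the second program. It remains to show that $Q=p/\tilde p$ satisfies $Q(x)<Q(0)$ for $x>0$.

Since $V\ge\tilde V\ge\Va$, we have $p(0)\ge\tilde p(0)\ge\beta^*>\beta$. The two programs are distinct, so \eqref{eq:logp} at zero gives $Q'(0)<0$. It follows that $Q(0)>1$, for otherwise $V<\tilde V$ near zero.

If the claim fails, there is a first $x_0>0$ with $Q(x_0)=Q(0)$, and then $Q'(x_0)\ge0$. Since $p(x_0)>\tilde p(x_0)\ge1$, we have $x_0<a$, and $\cG V\le\mu$ gives $p'(x_0)<0$. If $x_0\ge\tilde a$, then $Q'(x_0)=p'(x_0)<0$, a contradiction. If $x_0<\tilde a$, we integrate $p<Q(0)\tilde p$ over $(0,x_0)$ to get $V/p<\tilde V/\tilde p$ at $x_0$. At that point also $c(1-\beta/p)^+\ge\tilde c(1-\tilde\beta/\tilde p)^+$. Subtracting the two versions of \eqref{eq:logp} again gives the contradiction $Q'(x_0)<0$.
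\end{proof}

\subsection{Limits of the results}

We have no closed form for $a$ and $b$ under a general price schedule, and we do not claim that \eqref{eq:ode} and \eqref{eq:rep} alone determine them. Theorem~\ref{th:life} is proved only for constant prices, and it compares $\sE[e^{-r\tau_0}]$ rather than the whole law of $\tau_0$. Monotonicity of $\beta$ is used in Lemma~\ref{lm:scheme}, and its positivity in \eqref{eq:nondeg}. Thus volume discounts and outright grants are not covered.

\section{Proofs}\label{sec:proofs}

We may assume that $\beta\le\beta^*$. Indeed, replacing $\beta$ by $\beta\wedge\beta^*$ leaves $z_1$ unchanged and cannot lower the net value of any policy. The policy \eqref{eq:feed} for the truncated schedule borrows before $\tau_0$ only while $Z_-<z_1$, where the two schedules agree. So the two problems have the same value function and the same optimal policy. The equations in Theorem~\ref{th:main}(i) are also unaffected, since $b$ and $h$ vanish for $z\ge z_1$.

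Throughout this section,
\[
\Phi(y)=\min\{y,\mu\},\qquad R=\mu^*/r,\qquad K=e^{2\mu^*R/\sigma^2}.
\]
Note that $\ba\le\Va(\ba)=\mu/r<R$. We often use the fact that $\cG f$ has the same sign as $(e^{2\mu x/\sigma^2}f')'$.

\subsection{A discrete approximation}\label{sec:discrete}

\begin{lemma}\label{lm:max}
Let $f\in C^2[0,R]$ satisfy $f(0)\ge0$ and $f'(R)=0$. If $\cG f\le0$ wherever $f<0$, then $f\ge0$.
\end{lemma}

\begin{proof}
Suppose $\{f<0\}$ has a component with endpoints $x_1<x_2$. Then $f(x_1)=0$ and $f'(x_2)\ge0$. Since $e^{2\mu x/\sigma^2}f'$ is nonincreasing on the component, $f'\ge0$ there. This is a contradiction.
\end{proof}

Fix $\delta>0$ and prices $\beta^*\ge\beta_1\ge\dots\ge\beta_N>0$. Informally, loans of size $\delta$ are offered at rate $c/\delta$, and $n$ counts the loans that remain. Start with $v_0=\Va$, $h_0=0$ and $m_0=r\Va$. Given $v_{n-1}$, we seek $v_n\in C^2[0,\infty)$ with
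\begin{equation}\label{eq:scheme}
\cG v_n=\Phi(m_n),\qquad v_n(0)=0,\qquad v_n'=1\ \text{ on }[R,\infty),
\end{equation}
where
\begin{equation*}
w_n=\frac{v_{n-1}(\cdot+\delta)-v_n}{\delta},\quad \omega_n=w_n-\beta_n,\quad h_n=c\,\omega_n^+,\quad m_n=rv_n-h_n.
\end{equation*}
The function $v_0$ also satisfies \eqref{eq:scheme}. Set
\begin{equation}\label{eq:d}
d_n=m_{n-1}(\cdot+\delta)-m_n=r\delta w_n+h_n-h_{n-1}(\cdot+\delta).
\end{equation}
Subtracting consecutive equations gives
\begin{equation}\label{eq:omega}
\delta\,\cG\omega_n=\Phi(m_n+d_n)-\Phi(m_n),\qquad \omega_n'=0\ \text{ on }[R,\infty).
\end{equation}

\begin{lemma}\label{lm:scheme}
For $n=1,\dots,N$, problem \eqref{eq:scheme} has a unique solution, and the following hold.
\begin{enumerate}
\item[(a)] $v_n\ge v_{n-1}$, $w_n(R)\le1$ and $m_n(R)\ge\mu$.
\item[(b)] $w_n\ge0$.
\item[(c)] $h_n\ge h_{n-1}$, and $\omega_n\ge\omega_{n-1}$ if $n\ge2$.
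\item[(d)] $d_n\ge r\delta w_n$, and $\omega_n$ is convex and nonincreasing.
\item[(e)] $v_n$ is concave, $1\le v_n'\le K$, $w_n\le K$ and $v_n-v_{n-1}\le K\delta$.
\item[(f)] The equation $m_n=\mu$ has a unique root $a_n$, which lies in $[\mu/(rK),R]$. On $[a_n,\infty)$, $v_n'=1$ and $\omega_n$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $n$. The right side of the equation in \eqref{eq:scheme} is continuous in $x$, and it is Lipschitz and nondecreasing in $v_n(x)$. Solve it on $[0,R]$ with initial value $0$ and initial slope $p$. If $p>\tilde p$, the difference $f$ of the two solutions satisfies $\cG f\ge0$ as long as $f\ge0$. Hence $e^{2\mu x/\sigma^2}f'\ge p-\tilde p$ on all of $[0,R]$. The slope at $R$ is therefore a continuous increasing function of $p$ with range $\mathbb{R}$, and exactly one $p$ gives $v_n'(R)=1$. We extend this solution linearly beyond $R$. Each function to which we apply Lemma~\ref{lm:max} below is constant on $[R,\infty)$.

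(a) Let $f=v_n-v_{n-1}$. At a point where $f<0$, we have $h_n\ge h_{n-1}$. For $n=1$ this is trivial. For $n\ge2$ it follows from $\beta_n\le\beta_{n-1}$ and
\[
\delta(w_n-w_{n-1})=(v_{n-1}-v_{n-2})(\cdot+\delta)-f>0.
\]
So $m_n\le m_{n-1}$ and $\cG f\le0$ at such a point, and Lemma~\ref{lm:max} gives $f\ge0$. On $[R,\infty)$ we then have $w_n=1-f/\delta\le1$, so $h_n\le c$. Since $v_n(x)\ge\Va(x)\ge x$, it follows that $m_n\ge rR-c=\mu$ there. Hence $v_n''(R-)=0$, and the extension is $C^2$ and solves \eqref{eq:scheme} on $[0,\infty)$.

(b) We have $w_n(0)>0$. Where $w_n<0$, we have $h_n=0$, so $d_n\le0$, and \eqref{eq:omega} gives $\cG w_n\le0$. Lemma~\ref{lm:max} applies.

(c) The case $n=1$ is trivial. For $n\ge2$, let $f=\omega_n-\omega_{n-1}$. Then
\[
f(0)=\frac{v_{n-1}(\delta)-v_{n-2}(\delta)}{\delta}+\beta_{n-1}-\beta_n\ge0.
\]
At a point where $f<0$, we have $h_n\le h_{n-1}$ and $w_n<w_{n-1}$. By (a), $m_n\ge m_{n-1}$ there. By \eqref{eq:d} and the induction hypothesis,
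\[
d_n-d_{n-1}=r\delta(w_n-w_{n-1})+(h_n-h_{n-1})-(h_{n-1}-h_{n-2})(\cdot+\delta)\le0.
\]
Now $d_{n-1}\ge0$, and $\Phi$ is nondecreasing and concave. Therefore
\begin{align*}
\Phi(m_n+d_n)-\Phi(m_n)&\le\Phi(m_n+d_{n-1})-\Phi(m_n)\\
&\le\Phi(m_{n-1}+d_{n-1})-\Phi(m_{n-1}).
\end{align*}
By \eqref{eq:omega} this says $\cG f\le0$, and Lemma~\ref{lm:max} gives $f\ge0$.

(d) Since $h_{n-1}$ is nonincreasing, (c) gives $h_n\ge h_{n-1}(\cdot+\delta)$. Thus $d_n\ge r\delta w_n\ge0$ and $\cG\omega_n\ge0$. As $\omega_n'(R)=0$, we obtain $\omega_n'\le0$, and then
\begin{equation}\label{eq:convex}
\tfrac12\sigma^2\omega_n''\ge\cG\omega_n\ge0.
\end{equation}

(e) The inequality $\cG v_n\le\mu$ says that $e^{2\mu x/\sigma^2}(v_n'-1)$ is nonincreasing. This function vanishes on $[R,\infty)$, so $v_n'\ge1$ and $\frac12\sigma^2v_n''\le\mu(1-v_n')\le0$. By (a) and concavity, $w_n\le v_n'$. Hence $\cG v_n\ge-h_n\ge-cv_n'$, so $e^{2\mu^*x/\sigma^2}v_n'$ is nondecreasing and $v_n'\le K$. The same argument gives $v_0'\le K$. By (b), $v_n\le v_{n-1}(\cdot+\delta)\le v_{n-1}+K\delta$.

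(f) The function $m_n$ increases with slope at least $r$, and it satisfies $m_n(x)\le rKx$ and $m_n(R)\ge\mu$. This locates $a_n$. On $[a_n,\infty)$ we have $\cG v_n=\mu$ and, since $d_n\ge0$, also $\cG\omega_n=0$. The boundary conditions at $R$ finish the proof.
\end{proof}

\subsection{Construction of the free boundaries}\label{sec:limit}

We now construct a function $v$ with the properties stated for $V$ in Theorem~\ref{th:main}(i)--(ii). Until we show that $v=V$, the symbols $\omega$ and $h$ denote the limits defined below.

\medskip
\textbf{Step 1: passage to the limit.}
For an integer $k\ge1$, take $\delta=1/k$, $N=k^2$ and $\beta_n=\beta((N-n)\delta)$. For $0\le z<k$, let $n=N-\lfloor z/\delta\rfloor$, and put $v^\delta(x,z)=v_n(x)$ and $\omega^\delta(x,z)=\omega_n(x)$. Lemma~\ref{lm:scheme} gives
\[
|v^\delta(x,z)-v^\delta(x',z')|\le K(|x-x'|+|z-z'|+\delta).
\]
The functions $\omega^\delta$ take values in $[-\beta^*,K]$, are nonincreasing in both variables, and are convex in $x$. They are therefore Lipschitz in $x\in[\varepsilon,\infty)$ with constant $(K+\beta^*)/\varepsilon$. By \eqref{eq:scheme}, the functions $v_n''$ are also uniformly bounded, and uniformly Lipschitz on $[\varepsilon,\infty)$.

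Apply the Arzel\`a--Ascoli theorem to $v^\delta$, and Helly's theorem to $\omega^\delta(x,\cdot)$ for each rational $x>0$. Along a subsequence, $v^\delta\to v$ locally uniformly, and for every $z$ we have $\omega^\delta(\cdot,z)\to\omega(\cdot,z)$ locally uniformly on $(0,\infty)$. The limits inherit the bounds, monotonicity, concavity and convexity above. All the functions $v_n$ lie in one compact subset of $C^2_{\rm loc}(0,\infty)$. Hence $v^\delta(\cdot,z)$ and $v^\delta(\cdot,z+\delta)$ both converge to $v(\cdot,z)$ in that space, and $v_x$ and $v_{xx}$ are jointly continuous on $\{x>0\}$.

By the definition of $\omega_n$,
\[
\frac{v^\delta(x,z+\delta)-v^\delta(x,z)}{\delta}=\omega_n(x)+\beta_n-\frac{v_{n-1}(x+\delta)-v_{n-1}(x)}{\delta}.
\]
For $x>0$, the right side converges boundedly to $\omega+\beta-v_x$ at each continuity point $z$ of $\beta$. Integrating in $z$ shows that $v$ is regular, with $v_z=\omega+\beta-v_x$. With $h=c\,\omega^+$ and $m=rv-h$, we also obtain $\cG v=\Phi(m)$ for all $x>0$ and $z\ge0$.

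\medskip
\textbf{Step 2: the payout barrier.}
The function $m(\cdot,z)$ increases with slope at least $r$, so $a_n$ converges to the unique root $a(z)\in[\mu/(rK),R]$ of $m(\cdot,z)=\mu$. By Lemma~\ref{lm:scheme}(f), $v_x=1$ and $\omega(\cdot,z)$ is constant on $[a(z),\infty)$. Below $a(z)$ we have $\cG v<\mu$, and so $v_x>1$. Moreover,
\begin{equation}\label{eq:hjb}
\cL v+h=\Phi(m)-m=-r\,(x-a(z))^+.
\end{equation}
It follows that $h(x,z)=\min_{\varepsilon\le y\le x}\{-\cL v(y,z)\}$ whenever $0<\varepsilon\le\min\{x,\mu/(rK)\}$. Hence $h$ and $m$ are jointly continuous on $\{x>0\}$, and $a$ is continuous.

\medskip
\textbf{Step 3: the borrowing threshold.}
Define $b$ and $z_0$ by the formulas in Proposition~\ref{prop:rep}(i). Then $\omega>0$ on $(0,b(z))$ and $h=0$ on $(b(z),a(z)]$. Together with \eqref{eq:hjb}, this proves the equations in Theorem~\ref{th:main}(i) for $v$.

Fix $z$ and a compact interval $I\subset(0,b(z))$. On $I$ we have $\omega>0$ and $\cG v<\mu$. For small $\delta$, therefore, $w_n\ge\beta(0)$ and $\Phi(m_n+d_n)=\cG v_{n-1}(\cdot+\delta)<\mu$ on $I$. By \eqref{eq:omega}, \eqref{eq:convex} and Lemma~\ref{lm:scheme}(d),
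\[
\tfrac12\sigma^2\omega_n''\ge d_n/\delta\ge r\beta(0)\qquad\text{on }I.
\]
So $\omega(x,z)-r\beta(0)\sigma^{-2}(b(z)-x)^2$ is convex on $(0,b(z)]$. At $b(z)$ it is nonnegative and has nonpositive left derivative. Consequently,
\begin{equation}\label{eq:nondeg}
h(x,z)\ge c\,r\beta(0)\sigma^{-2}(b(z)-x)^2,\qquad 0<x<b(z).
\end{equation}
The continuity of $h$ and $a$ makes $b$ lower semicontinuous. Suppose $y_j\to z$ and $b(y_j)\to b_\infty>b(z)$. Then $b_\infty\le a(z)$, and \eqref{eq:nondeg} gives $h(\cdot,z)>0$ on $(0,b_\infty)$, contrary to the definition of $b(z)$. Hence $b$ is continuous.

\medskip
\textbf{Step 4: monotonicity.}
For each $z$, the minimum of $h(\cdot,z)$ is $h(a(z),z)=h(R,z)$. If $z<z_0$, then $\omega(\cdot,z)>0$ everywhere and $b(z)=a(z)$. Choosing $z'\in(z,z_0)$, we get $0<\omega(R,z')\le1-\beta(z)$ from Lemma~\ref{lm:scheme}(a), so $\beta(z)<1$.

If $z\ge z_0$, then $\{x:h(x,z)>0\}=(0,b(z))$ and $v(a(z),z)=\mu/r$. Since $h$ and $v$ are nonincreasing in $z$, the function $b$ is nonincreasing and $a$ is nondecreasing on $[z_0,\infty)$. Lemma~\ref{lm:scheme}(b) gives $v(x+y,z+y)\ge v(x,z)$ for $y\ge0$, so $a(z+y)\le a(z)+y$.

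\medskip
\textbf{Step 5: the region above the threshold.}
Let $z\ge z_0$. Since $v\ge\Va$, we have $\eta=\ba-a\ge0$. On $(b,a)$, $v$ solves $\cL v=0$, with value $\mu/r$ and slope $1$ at $a$. Therefore
\begin{equation}\label{eq:shift}
v(x,z)=\Va(x+\eta(z)),\qquad x\ge b(z).
\end{equation}
Because $b$ is continuous, we may differentiate this in $z$ at rational $x>b(z)$, and then use continuity in $x$. For almost every $z>z_0$ we obtain
\begin{equation}\label{eq:outer}
\omega(x,z)+\beta(z)=(1-a'(z))\,\Va'(x+\eta(z)),\qquad x\ge b(z),\ x>0.
\end{equation}

Suppose $b(z)=0$. Then $z\ge z_0$ and $b=0$ on $[z,\infty)$, and \eqref{eq:shift} at $x=0$ gives $\eta=0$ there. By \eqref{eq:outer}, $\Va'(x)\le\beta(y)$ for all $x>0$ and almost every $y>z$. Hence $z\ge z_1$. Conversely, let $z>z_1$. For small $\delta$, the prices $\beta_1,\dots,\beta_n$ all equal $\beta^*$. Since $\Va'\le\beta^*$, the function $\Va$ solves each of the first $n$ problems \eqref{eq:scheme}, with $h_1=\dots=h_n=0$. So $b(z)=0$, and by continuity $b(z_1)=0$. In particular $z_0\le z_1$. This proves Theorem~\ref{th:main}(ii).

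For $z\in(z_0,z_1)$ we have $\omega(b(z),z)=0$. Thus \eqref{eq:outer} gives \eqref{eq:ode}, and $\omega=q$ on $[b(z),\infty)$, for almost every such $z$. For almost every $z>z_1$ it gives $\omega=\Va'-\beta^*$. As $\Va'$ is strictly decreasing on $[0,\ba]$, we conclude that
\begin{equation}\label{eq:neg}
\omega(\cdot,z)<0\ \text{ on }(b(z),a(z)],\quad\text{for almost every }z>z_0.
\end{equation}

\subsection{Construction of the policy}\label{sec:policy}

We solve \eqref{eq:feed} path by path. Let $Y(t)=x-z+\mu t+\sigma W(t)$ and $t_0=(z_0-z)^+/c$. Any solution has $X\le a(Z_-)$. Since $b=a$ below $z_0$, the equations on $[0,t_0]$ hold exactly when $Z_-(t)=z+ct$ there and $Z_+$ is given by the first line. So we may assume $t_0<\infty$.

Consider continuous paths $L$ with $L(t)=z+ct$ on $[0,t_0]$ and $L\ge z\vee z_0$ afterwards. Put
\[
D[L](t)=\sup_{s\le t}\big(Y(s)+L(s)-a(L(s))\big)^+,\qquad X=Y+L-D[L].
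\]
The map $y\mapsto y-a(y)$ is nondecreasing and $1$-Lipschitz on $[z_0,\infty)$, so
\begin{equation}\label{eq:D}
D[\tilde L](t)-D[L](t)\le\sup_{s\le t}(\tilde L(s)-L(s))^+.
\end{equation}
If $L$ is adapted and nondecreasing, then $X-b(L)$ is a continuous semimartingale on $[t_0,\infty)$ with quadratic variation $\sigma^2(t-t_0)$. By the occupation times formula \citep[Corollary VI.1.6]{ry}, almost surely
\begin{equation}\label{eq:null}
\{t\ge t_0:X(t)=b(L(t))\}\ \text{ has Lebesgue measure zero.}
\end{equation}

\medskip
\textbf{Existence.}
Let $\Psi$ be the inverse of $y\mapsto y-b(y\vee z_0)$ on $\mathbb{R}$. It is increasing and $1$-Lipschitz. Set $\Theta[L]=\Psi(D[L]-Y)$. For $t\ge t_0$, the difference $\Theta[L]-L$ has the same sign as $b(L)-X$. For integers $j\ge1$, consider
\[
L'(t)=F_j[L](t):=\min\{c,\ j(\Theta[L](t)-L(t))^+\},\qquad t\ge t_0.
\]
For any $\lambda\ge j$, this equation is equivalent to
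\[
L(t)=(z\vee z_0)e^{-\lambda(t-t_0)}+\int_{t_0}^te^{-\lambda(t-s)}\big(\lambda L(s)+F_j[L](s)\big)\,ds.
\]
By \eqref{eq:D}, the integrand is nonanticipative, Lipschitz in $L$, and nondecreasing in both $L$ and $j$. Picard iteration gives a unique adapted solution $L_j$, and with $\lambda=j+1$ it shows that $L_j\le L_{j+1}$. These paths are nondecreasing and $c$-Lipschitz, so they converge locally uniformly to an adapted limit $L$. We have $L'=c$ on the open set $\{\Theta[L]>L\}$ and $L'=0$ on the open set $\{\Theta[L]<L\}$. By \eqref{eq:null}, the pair $(D[L],L)$ solves \eqref{eq:feed}.

\medskip
\textbf{Uniqueness.}
Let $L$ and $\tilde L$ be two solutions on some time interval, and let $S(t)$ be the right side of \eqref{eq:D}. It is Lipschitz. If it is not identically zero, there is a $t>t_0$ at which $S'(t)>0$ and both paths satisfy the second equation of \eqref{eq:feed} in differential form. At that time $\tilde L-L=S$ and $\tilde L'>L'$. Hence $\tilde X\le b(\tilde L)\le b(L)<X$. This gives $D[\tilde L]-D[L]>S$, contradicting \eqref{eq:D}. Thus $\tilde L\le L$, and by symmetry $\tilde L=L$.

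\subsection{Verification}\label{sec:verify}

Let $Z_+^c$ be the continuous part of $Z_+$. Integrands without arguments are evaluated along $(X,Z_-)$.

\begin{lemma}\label{lm:ito}
Let $f$ be regular, $x>0$ and $T=t\wedge\tau_0$. For every admissible policy,
\begin{align*}
\sE\,e^{-rT}f(X(T),Z_-(T))={}&f(x,z)+\sE\int_0^Te^{-rs}\big[\cL f+u(f_x+f_z)\big]ds\\
&-\sE\int_0^Te^{-rs}f_x\,dZ_+^c(s)\\
&-\sE\sum_{0\le s\le T}e^{-rs}\int_{X(s)}^{X(s-)}f_x(y,Z_-(s))\,dy.
\end{align*}
\end{lemma}

\begin{proof}
On $[0,T]$, both $X$ and $Z_+$ are nonnegative, and
\begin{equation}\label{eq:bound}
X+Z_+\le x+\mu^*t+\sigma\sup_{s\le t}|W(s)|.
\end{equation}
So all terms are integrable. The function $f^\rho(x,z)=\rho^{-1}\int_z^{z+\rho}f(x,y)\,dy$ is of class $C^{2,1}$ on $\{x>0\}$, with bounded derivatives. Apply It\^o's formula to it up to $t\wedge\inf\{s:X(s)\le\varepsilon\}$, entering a final jump as an exact increment. Take expectations and let $\varepsilon\downarrow0$. This proves the identity for $f^\rho$.

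As $\rho\downarrow0$, the function $f^\rho$ and its first two derivatives in $x$ converge pointwise to those of $f$. By Lebesgue's differentiation theorem, there is a null set $\mathcal N$ such that $f_z^\rho(x,y)\to f_z(x,y)$ for all $y\notin\mathcal N$ and all rational $x>0$. The Lipschitz condition on $f_z$ extends this to all $x>0$. Since $\int\one_{\mathcal N}(Z_-)u\,ds=\int\one_{\mathcal N}(Z_-)\,dZ_-=0$, dominated convergence completes the proof.
\end{proof}

Apply Lemma~\ref{lm:ito} to $v$, and use \eqref{eq:hjb} and $v_x+v_z=\omega+\beta$. By \eqref{eq:bound}, the expected discounted dividends are finite. Since $0\le v(x,z)\le Kx$, the same bound shows that the left side of the lemma tends to zero as $t\to\infty$. Hence every admissible policy satisfies
\begin{equation}\label{eq:loss}
\begin{aligned}
v(x,z)-J={}&\sE\int_0^{\tau_0}e^{-rt}\big[(c\,\omega^+-u\,\omega)+r(X-a(Z_-))^+\big]dt\\
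&+\sE\int_0^{\tau_0}e^{-rt}(v_x-1)\,dZ_+^c(t)\\
&+\sE\sum_{0\le t\le\tau_0}e^{-rt}\int_{X(t)}^{X(t-)}\big(v_x(y,Z_-(t))-1\big)\,dy.
\end{aligned}
\end{equation}
Each term is nonnegative, so $J\le v$. The policy \eqref{eq:feed} is admissible, keeps $X\le a(Z_-)$, pays dividends only where $v_x=1$, and satisfies $u\,\omega=c\,\omega^+$. All terms vanish for it. Thus it is optimal and $v=V$.

Conversely, all terms vanish for any optimal policy. By right-continuity, $X\le a(Z_-)$ on $[0,\tau_0)$. Since $v_x>1$ below the barrier, no jump of $X$ can end below $a(Z_-)$, and $Z_+^c$ grows only when $X=a(Z_-)$. So $Z_+(0)=(x-a(z))^+$, there are no later jumps, and Skorokhod's reflection lemma gives the first equation of \eqref{eq:feed} on $[0,\tau_0]$.

Next, $u=c$ almost everywhere on $\{\omega>0\}$, a set which contains all times when $Z_-<z_0$ or $X<b(Z_-)$. By \eqref{eq:neg}, $u=0$ almost everywhere on $\{X>b(Z_-)\}$, because the exceptional values of $z$ carry no $dZ_-$-measure. The remaining times are negligible by \eqref{eq:null}. Thus the second equation of \eqref{eq:feed} also holds on $[0,\tau_0]$. The uniqueness shown in Section~\ref{sec:policy} completes the proof of Theorem~\ref{th:main}. \qed

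\subsection{Proofs for Proposition~\ref{prop:rep} and Theorem~\ref{th:strict}}\label{sec:rest}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Since $v=V$, everything except \eqref{eq:green} and \eqref{eq:rep} was proved in Section~\ref{sec:limit}. On $(0,b(z))$ we have $x+\eta<\ba$, so $\cL U=h$ there. Also $U=U_x=0$ at $b(z)$. Variation of constants gives \eqref{eq:green}. The bound on $G$ follows by writing $G(y)=2\sigma^{-2}e^{\mu y/\sigma^2}\sinh(\kappa y)/\kappa$ with $\kappa=(\gamma_+-\gamma_-)/2$.

The function $U$ is bounded and regular on $\{z\ge z_0\}$. It vanishes for $z\ge z_1$, and $U(0,z)=\Va(\eta(z))$. For almost every $z\in(z_0,z_1)$, equation \eqref{eq:ode} gives $U_x+U_z=q-\omega$. Below $b(z)$ we have $\cL U=c\,\omega$ and $q>0$, while above it $\cL U=0$ and $\omega=q\le0$. In both cases
\[
\cL U+c\,(U_x+U_z)=c\,q^+.
\]
Apply Lemma~\ref{lm:ito} to $U$, with $u\equiv c$ and $Z_+\equiv0$, and let $t\to\infty$. This gives \eqref{eq:rep}.
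\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
Let $0\le\tilde c<c$, and insert the optimal policy for the rate limit $\tilde c$ into the identity \eqref{eq:loss} for the limit $c$. The cash process of this policy is continuous, starts at a positive value, and is at most $X^*$. With positive probability, $X^*$ reaches zero before time $(z_1-z)/c$. On that event $Z_-(\tau_0)<z_1$, so $0<X<b(Z_-)$ on an interval just before $\tau_0$. There $c\,\omega^+-u\,\omega\ge(c-\tilde c)\,\omega>0$. Hence the right side of \eqref{eq:loss} is strictly positive.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen and Taksar(1997)]{at}
Asmussen, S., Taksar, M. (1997). Controlled diffusion models for optimal dividend pay-out. \emph{Insurance: Mathematics and Economics}, 20, 1--15.

\bibitem[Barles et~al.(1995)]{bbrs}
Barles, G., Burdeau, J., Romano, M., Samsoen, N. (1995). Critical stock price near expiration. \emph{Mathematical Finance}, 5, 77--95.

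\bibitem[Bene\v{s} et~al.(1980)]{bsw}
Bene\v{s}, V.~E., Shepp, L.~A., Witsenhausen, H.~S. (1980). Some solvable stochastic control problems. \emph{Stochastics}, 4, 39--83.

\bibitem[Carr(1998)]{carr}
Carr, P. (1998). Randomization and the American put. \emph{Review of Financial Studies}, 11, 597--626.

\bibitem[Czarna et~al.(2018)]{cpy}
Czarna, I., P\'erez, J.-L., Yamazaki, K. (2018). Optimality of multi-refraction dividend strategies in the dual model. arXiv:1803.06038.

\bibitem[Ernst et~al.(2022)]{eisz}
Ernst, P.~A., Imerman, M.~B., Shepp, L., Zhou, Q. (2022). Fiscal stimulus as an optimal control problem. \emph{Stochastic Processes and their Applications}, 150. arXiv:1410.6084.

\bibitem[Ferrari and Schuhmann(2018)]{fs}
Ferrari, G., Schuhmann, P. (2018). An optimal dividend problem with capital injections over a finite horizon. arXiv:1804.04870.

\bibitem[Gu\'erin et~al.(2026)]{gmrr}
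Gu\'erin, H., Mata, D., Renaud, J.-F., Roch, A. (2026). Optimization of capital injections and absolutely continuous dividend payments in a diffusion model. arXiv:2609.05440.

\bibitem[Hugonnier et~al.(2015)]{hmm}
Hugonnier, J., Malamud, S., Morellec, E. (2015). Capital supply uncertainty, cash holdings, and investment. \emph{Review of Financial Studies}, 28, 391--445.

\bibitem[Jeanblanc-Picqu\'e and Shiryaev(1995)]{js}
Jeanblanc-Picqu\'e, M., Shiryaev, A.~N. (1995). Optimization of the flow of dividends. \emph{Russian Mathematical Surveys}, 50, 257--277.

\bibitem[Junca et~al.(2018)]{jmp}
Junca, M., Moreno-Franco, H., P\'erez, J.-L. (2018). Optimal bail-out dividends problem with transaction cost and capital injection constraint. arXiv:1808.02182.

\bibitem[L{\o}kka and Zervos(2008)]{lz}
L{\o}kka, A., Zervos, M. (2008). Optimal dividend and issuance of equity policies in the presence of proportional costs. \emph{Insurance: Mathematics and Economics}, 42, 954--961.

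\bibitem[Radner and Shepp(1996)]{rs}
Radner, R., Shepp, L. (1996). Risk vs.\ profit potential: A model for corporate strategy. \emph{Journal of Economic Dynamics and Control}, 20, 1373--1393.

\bibitem[Renaud et~al.(2023)]{rrs}
Renaud, J.-F., Roch, A., Simard, C. (2023). An optimization dichotomy for capital injections and absolutely continuous dividend strategies. arXiv:2311.10191.

\bibitem[Revuz and Yor(1999)]{ry}
Revuz, D., Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

\bibitem[Rokhlin and Mironenko(2015)]{rm}
Rokhlin, D.~B., Mironenko, G. (2015). Regular finite fuel stochastic control problems with exit time. arXiv:1501.07437.

\bibitem[Xu et~al.(2026)]{xxz}
Xu, R., Xu, Z.~Q., Zhang, X. (2026). Optimal dividends and proactive capital injection over a finite horizon. arXiv:2610.29085.

\end{thebibliography}

\end{document}
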